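# The distribution-free value of label-only data in multilabel classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative multilabel classification, $n$ label-predictor pairs are supplemented by $m$ label vectors without predictors. This article studies what the additional labels are worth for an arbitrary class of classifiers, under the 0-1 loss and with no model for the predictor distribution.

For noisy labels, and competitors able to output every label vector that occurs, we introduce a shared-vocabulary dimension $d$. With $p$ labels, $d\ge2$, $\varepsilon\le c/p$ and $m\ge C2^p/\varepsilon$, the number of pairs needed for excess error $\varepsilon$ is $d/\varepsilon^2$ up to logarithmic factors. For linear classifiers with unknown label constraints, the saving can be exponential in $p$.

For noise-free labels, we prove that no single dimension plays this role, and we classify the possible rates instead. With a known label distribution and countably many label vectors, the nonzero minimax rates are, up to constants, exactly the nonincreasing functions $r(n)$ for which $nr(n)$ is nondecreasing. In particular, weak learnability does not imply strong learnability. With $p$ labels and sample sizes up to $2^{cp}$, we classify the trade-offs between $n$ and $m$ up to a factor $O(p)$ and an additive $1/n$.

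**Keywords:** Boosting, label dependence, label-only data, minimax rates, Natarajan dimension, semisupervised learning.

## 1 Introduction

In multilabel classification, label vectors are often much easier to collect than the objects they describe. For example, a text corpus shows which combinations of words occur, although it contains no images. Zhu, Shen, Jiang and Wong [20] call learning from pairs and such additional labels collaborative classification. They ask whether label-only data inform a classifier in the way that unlabeled predictors do. Their stacked classifier is asymptotically no worse than its supervised counterpart, but the size of the possible gain is left open. We study this question for all classes of classifiers and find that the two kinds of unpaired data behave very differently.

The supervised benchmark is now well understood. Let $d_0$ and $D_0$ be the Natarajan [15] and DS [6] dimensions of a class. For noise-free labels, the minimax error has order $\min(1,D_0/n)$ [2, 10, 17]. Under arbitrary noise, the excess error has order $\sqrt{d_0/n}+D_0/n$ up to logarithms [5, 17]. Unlabeled predictors cannot improve these worst-case rates, because the lower bounds use a fixed predictor distribution. Their benefits concern particular distributions or restricted families [7, 9]. Unpaired outputs have been studied through denoisers [19] and low-dimensional representations [4]. Learning with hidden correspondences [3] retains all predictors and conceals the pairing. To our knowledge, there has been no distribution-free theory of label-only data.

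This article makes three contributions. First, for noisy labels that stay within the competitor's vocabulary, we identify the dimension that determines the number of pairs needed when additional labels are plentiful (Theorem 1). It can be exponentially smaller than $d_0$ (Theorem 4). Second, for noise-free labels, we show that one scaling inequality and the supervised rate are the only restrictions on the trade-off between the two samples. This holds up to a factor $O(p)$ and an additive $1/n$, for sample sizes up to $2^{cp}$ (Theorem 2). Third, for noise-free labels with a known distribution on a countable set, we classify all minimax rates up to constants (Theorem 3). Supervised learning has the single nontrivial rate $1/n$, whereas here $n^{-\alpha}$ for every $0<\alpha\le1$, and arbitrarily slow rates, occur. All results concern sample sizes; our classifiers need not be computationally efficient.

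Section 2 introduces the model and the dimension. Section 3 constructs the classifier, Section 4 states the theory, and Section 5 treats unknown label dependence. Proofs are in the appendix.

## 2 Collaborative classification

Let $(X,Y)$ have distribution $P$ on $\mathcal X\times\mathcal Y$, and let $Q$ be the distribution of $Y$. Unless stated otherwise, $\mathcal Y=\{-1,1\}^p$. We also consider countable $\mathcal Y$, which describes an open vocabulary. To avoid measurability questions, distributions have countable support. Throughout, $c$ and $C$ are positive universal constants.

A learner observes $n\ge1$ independent pairs from $P$ and $m$ independent labels from $Q$. Write $N=n+m$. The case $m=\infty$ means that $Q$ is given. The learner may randomize and may return any classifier $\widehat h$, whose error is $\mathrm{Err}(\widehat h)=P(\widehat h(X)\ne Y)$.

Fix a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, and call $V(h)=h(\mathcal X)$ the *vocabulary* of $h$. We study
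$$
\Delta(n,m)=\inf_{\widehat h}\ \sup_{h\in\mathcal H,\ P(Y\in V(h))=1}\big\{\mathbb E\,\mathrm{Err}(\widehat h)-\mathrm{Err}(h)\big\},
$$
$$
R(n,m)=\inf_{\widehat h}\ \sup_{h\in\mathcal H,\ P(Y=h(X))=1}\mathbb E\,\mathrm{Err}(\widehat h).
$$
The first allows any noise within the vocabulary, and the second is noise-free. Clearly $R\le\Delta$.

The case $m=\infty$ is a limit of finite samples. Let $\widehat Q$ be the empirical distribution of the additional labels. Then $\sum_y\widehat Q(y)P(\cdot\mid Y=y)$ is noise-free whenever $P$ is, has label distribution $\widehat Q$, and is at total variation distance $\mathrm{TV}(Q,\widehat Q)$ from $P$. Substituting $\widehat Q$ for $Q$ therefore raises a learner's error bound by at most $(n+1)\mathbb E\,\mathrm{TV}(Q,\widehat Q)$. This tends to zero for every $Q$, uniformly when $\mathcal Y$ is finite.

### 2.1 A shared-vocabulary dimension

A *cube* in $\mathcal Y^k$ is a product $\prod_{i=1}^k\{a_i,b_i\}$ with $a_i\ne b_i$. A *pseudo-cube* is a finite nonempty subset of $\mathcal Y^k$ in which each member has, for every $i$, a neighbor differing from it in coordinate $i$ only. The dimensions $d_0$ and $D_0$ are the suprema of the $k$ for which the restriction of $\mathcal H$ to some $k$ points contains a cube or a pseudo-cube, respectively.

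For $S\subseteq\mathcal Y$ and $\boldsymbol x\in\mathcal X^k$, put
$$
\mathcal H_S=\{h\in\mathcal H:S\subseteq V(h)\},\qquad
F_S(\boldsymbol x)=\{(h(x_1),\dots,h(x_k)):h\in\mathcal H_S\}\cap S^k .
$$
The *shared-vocabulary dimension* $d$ is the supremum of the $k$ for which some $F_S(\boldsymbol x)$ contains a cube. Thus every classifier used in the cube must be able to output every label in the cube. Define $D$ likewise with pseudo-cubes. Then $d\le d_0$ and $d\le D\le D_0$.

The following standard consequence of [12] relates the two notions.

**Lemma 1** *(Counting) Let $F\subseteq M_1\times\dots\times M_k$ with $|M_i|\le s$. If $F$ contains a pseudo-cube, and no projection of $F$ onto more than $t$ coordinates contains a cube, then $k\le3t(1+\log_2s)$. In particular, $D\le6pd$ when $\mathcal Y=\{-1,1\}^p$.*

## 3 Methods

### 3.1 Prediction from menus

We use the following theorem of Pabbaraju [17], which builds on [10]. It is his density bound, stated in its orientation form.

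> Let $F\subseteq\mathcal Y^k$ be finite, and suppose that no projection of $F$ onto more than $t$ coordinates contains a pseudo-cube. Then there are maps $\psi_1,\dots,\psi_k$ such that every $f\in F$ satisfies $\psi_i(f_{-i})=f_i$ for all but at most $t$ indices $i$.

Here $f_{-i}$ is $f$ with coordinate $i$ deleted.

A *menu* assigns a finite set $M(x)\subseteq\mathcal Y$ to each $x$. For a class $\mathcal G$, say that $(\mathcal G,M)$ has *rank at most $t$* if the sets $\{(h(x_i))_{i\le k}:h\in\mathcal G\}\cap\prod_{i\le k}M(x_i)$ contain no pseudo-cube when $k>t$. The next lemma is the one-inclusion argument [11], in the form used for partial classes [1] and menus [2].

**Lemma 2** *(Menu predictor) If $(\mathcal G,M)$ has rank at most $t$, there is a predictor trained on $n$ pairs whose expected error is at most $P(Y\notin M(X))+t/(n+1)$ whenever $Y=h(X)$ for some $h\in\mathcal G$.*

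Given $\nu$ pairs and $t\ge1$, let $J=\lceil18\log(2\nu)\rceil$. The *votes* on these pairs are all plurality votes of $J$ menu predictors, each trained on a sequence of $3t$ of the pairs, with repetition allowed. Predictors trained on inconsistent sequences are defined arbitrarily. There are at most $\nu^{3tJ}$ votes.

### 3.2 Integration of pairs and additional labels

Form four disjoint groups of $\nu=\lfloor n/4\rfloor$ pairs.

1. Let $S$ be the set of label vectors seen in the first group or among the additional labels. If $m=\infty$, let $S$ be the support of $Q$.
2. Let $\mathcal C_1$ be the votes on the second group, for the class $\mathcal H_S$, the constant menu $S$, and $t=D$.
3. Give each member of $\mathcal C_1$ weight one. Before reading the $j$th pair $(X_j,Y_j)$ of the third group, draw $g_j\in\mathcal C_1$ with probability proportional to its weight. If none of $g_1,\dots,g_{j-1}$ is correct on this pair, double the weight of every member that is. Finally, put $M(x)=S\cap\{g_1(x),\dots,g_\nu(x)\}$.
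4. Let $\mathcal C_2$ be the votes on the fourth group, for $\mathcal H_S$, the menu $M$, and $t=\lceil3d(1+\log_2\nu)\rceil$. Return the member of $\mathcal C_2$ with the fewest errors on that group.

Lemma 1 justifies the rank used in Step 4. Steps 2–4 follow the supervised scheme of Cohen et al. [5]. Step 1 restricts both the labels and the class, which is what replaces $d_0$ by $d$.

## 4 Learning theory

### 4.1 Noisy labels

**Theorem 1** *(Characterization) Let $\mathcal Y=\{-1,1\}^p$ and $2\le d<\infty$. For $n\ge2$ and $0\le m\le\infty$,*
$$
c\min\Big\{1,\sqrt{\frac dn}+\frac{D_0}{N}\Big\}\le\Delta(n,m)\le
C\Big\{\sqrt{\frac{d\log^3n}{n}}+\frac{D\log^2n}{n}+\frac{2^p}{N}\Big\}.
$$

Since $D\le6pd$, for $\varepsilon\le c/p$ and $m\ge C2^p/\varepsilon$ the number of pairs needed is $d/\varepsilon^2$, up to powers of $\log(d/\varepsilon)$. The term $2^p/N$ only bounds the expected probability of an unseen label vector, so $2^p$ may be replaced by the size of the support of $Q$.

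The vocabulary condition on the noise cannot be dropped. Without it, our lower-bound proof applies to every cube and gives $c\min(1,\sqrt{d_0/n})$ even when $m=\infty$.

### 4.2 Exchange between the two samples

For noise-free labels, Lemma 2 applied to the observed vocabulary gives
$$
R(n,m)\le \frac{D}{n+1}+\frac{2^p}{m+1}.
$$
One might expect a matching lower bound in terms of some dimension. However, the proof of Theorem 1 uses noise to balance the label frequencies at a single predictor value. Without noise, the examples that balance them may themselves reveal the classifier. One general restriction survives.

**Lemma 3** *(Dilution) Let $\mathcal Y$ be countable, $n,n'\ge1$ and $N'=n'+m'$. For finite $m,m'$,*
$$
R(n,m)\ge\tfrac18\min\{1,n'/n,N'/N\}\,R(n',m').
$$
*The same holds for $m=m'=\infty$, with $N'/N$ omitted.*

Fix $L\ge2$. Call a function $\rho$ on the integers $1\le n\le N\le L$ an *admissible trade-off* if, for some $\kappa\ge1$ and all arguments,
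$$
\rho(n,N)\ge\min\{1,n'/n,N'/N\}\,\rho(n',N'),\tag{1}
$$
$$
\rho(n,N)\ge1/n,\qquad\rho(n,n)=\min(1,\kappa/n).\tag{2}
$$

**Theorem 2** *(All trade-offs)*

*(a) For every class with finitely many labels, there is an admissible $\rho$ with $c\rho(n,N)\le R(n,m)+1/n\le C\rho(n,N)$ whenever $N\le L$.*

*(b) For every admissible $\rho$, there is a class with $p=\lceil C\log L\rceil$ labels such that $c\rho(n,N)\le R(n,m)\le Cp\,\rho(n,N)$ whenever $N\le L$.*

For example, after truncation to $[1/n,1]$, the function $\kappa/(n+m/\tau)$ is admissible for every $\tau\ge1$. It describes a class for which $\tau$ additional labels replace one pair. The function $\kappa n^{-\alpha}N^{\alpha-1}$, $0<\alpha<1$, is also admissible after truncation, and has no fixed exchange rate.

### 4.3 Unlimited additional labels

Call $r:\mathbb N\to(0,1]$ an *admissible rate* if $r(1)=1$, $r(n)$ is nonincreasing and $nr(n)$ is nondecreasing.

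**Theorem 3** *(All rates)*

*(a) For every class with countable $\mathcal Y$, there is an admissible $r$ such that $R(n,\infty)$ is within universal constant factors of $R(1,\infty)\,r(n)$ for all $n\ge1$.*

*(b) For every admissible $r$, there is a class with countable $\mathcal X$ and $\mathcal Y$, and $d_0=1$, such that*
$$
r(n)/12\le R(n,\infty)\le5r(n)\qquad\text{for all }n\ge1 .
$$

*(c) For every admissible $r$ and $L\ge2$, there is a class with $p=\lceil C\log L\rceil$ labels such that $R(n,\infty)\le C\{r(n)+\sqrt{p/n}\}$ for all $n$, and $R(n,\infty)\ge r(n)/16$ for $n\le L$.*

Take $r(n)=\max(\varepsilon,1/n)$. The class in (b) can be learned to error $5\varepsilon$ from $\lceil1/\varepsilon\rceil$ pairs, but no number of pairs gives error below $\varepsilon/12$. Thus the equivalence of weak and strong learnability [18] fails. Part (c) shows the same effect with few labels: $O(p/\varepsilon^2)$ pairs give error $C\varepsilon$, whereas error below $\varepsilon/16$ requires more than $2^{cp}$ pairs.

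The next consequence uses the diagonal argument of [14].

**Corollary 1** *(No dimension) For countable $\mathcal Y$, there are no parameter $\dim(\mathcal H)$ and finite-valued function $\Phi$ with the following property: whenever $R(n,\infty)\to0$, $\dim(\mathcal H)$ is a nonnegative integer and $\Phi(\dim(\mathcal H),\varepsilon)$ pairs suffice for error $\varepsilon$.*

Theorems 2(b) and 3(c) also hold, with other constants, for the normalized Hamming loss. Encode the labels by a code of length $O(p)$ and relative distance $1/4$, and round predictions to the nearest codeword. They therefore hold for the normalized weighted loss of [20] whenever it is comparable to the Hamming loss. With the weights in display (18) of that article, the ratio of the two losses lies in $[0.6,1]$.

## 5 Example: unknown label dependence

Label dependence may take the form of an unknown set $\mathcal A\subseteq\{-1,1\}^p$ of feasible combinations. Given a feature map $\phi$ into $\mathbb R^q$, consider all classifiers
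$$
h_{w,\mathcal A}(x)=\arg\max_{y\in\mathcal A}\langle w,\phi(x,y)\rangle,\qquad w\in\mathbb R^q,\quad\mathcal A\ne\emptyset,
$$
with ties broken by a fixed order.

**Theorem 4** *(Hard and soft dependence) Let $p\ge2$.*

*(a) For every $\phi$, this class has $D\le q+1$.*

*(b) If $\mathcal X=\mathbb R^p$ and $\phi(x,y)=(x_jy_j)_{j\le p}$, then $d\ge p$ and $d_0\ge2^{p-1}$. Hence, for $n\ge2$, $\Delta(n,m)$ equals $\min\{1,\sqrt{p/n}+2^p/N\}$ up to a factor $C\log^{3/2}n$.*

*(c) The class $x\mapsto\arg\max_y\{\langle x,y\rangle+b(y)\}$ on $\mathbb R^p$, with arbitrary $b:\{-1,1\}^p\to\mathbb R$, has $d\ge2^{p-1}$.*

Thus additional labels can bear the whole exponential cost of learning which label combinations are feasible. By Theorem 1, they cannot bear the cost of learning an arbitrary interaction potential.

## Appendix

### A.1 Proofs of the lemmas

**Proof of Lemma 1.** A pseudo-cube of dimension $k$ has at least $2^k$ members. Indeed, its first coordinate takes at least two values, and each slice is a pseudo-cube. After numbering each $M_i$, the Haussler–Long inequality [12] gives $|F|\le\sum_{j\le t}\binom kj\binom s2^j$. Therefore
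$$
2^k\le(4s^2)^t\sum_j\binom kj4^{-j}=(4s^2)^t(5/4)^k,
$$
and the claim follows by taking logarithms. ∎

**Proof of Lemma 2.** For every finite set of points, fix maps $\psi_i$ for its set of patterns within the menus. Discard the training pairs whose labels are outside their menus. If the test point equals a retained point, copy its label. Otherwise apply the maps for the set consisting of the retained points and the test point.

Among $n+1$ examples, this set is the same whichever example within its menu is held out. At most $t$ of these examples are therefore misclassified when held out. Exchangeability gives the bound. ∎

**Proof of Lemma 3.** Put $\lambda=\frac14\min\{1,n'/n,N'/N\}$. We turn a learner for $(n,m)$ into one for $(n',m')$. Let $(X_0,Y_0)$ be the first pair, and let $P'=(1-\lambda)\delta_{(X_0,Y_0)}+\lambda P$. This distribution is noise-free for the same $h$.

Toss $N$ coins with success probability $\lambda$. Condition on having at most $n'-1$ successes among the first $n$ and at most $N'-1$ in all. By Markov's inequality, this event has probability at least $1/2$. Fill the successful positions with unused observations, using pairs for the first $n$ positions. Fill the other positions with $(X_0,Y_0)$ or $Y_0$.

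The result is a sample from $P'$, conditioned on an event of probability at least $1/2$. The learner's expected error under $P'$ is thus at most twice its worst-case risk. Its error under $P$ is at most $1/\lambda$ times its error under $P'$. When $m=m'=\infty$, toss only $n$ coins and supply the label distribution $(1-\lambda)\delta_{Y_0}+\lambda Q$. ∎

### A.2 Proof of Theorem 1

**Upper bound.** Fix $(P,h)$. Almost surely $S\subseteq V(h)$, so $h\in\mathcal H_S$. Moreover,
$$
\mathbb E\,Q(\mathcal Y\setminus S)=\sum_yQ(y)(1-Q(y))^{m+\nu}\le4\cdot2^p/N.\tag{3}
$$

We first note the compression property of votes; compare [8]. *Some vote is correct on all pairs of its group that satisfy $Y_i=h(X_i)$ and lie in the menu.* For every distribution on these pairs, Lemma 2 gives expected error below $1/3$ from $3t$ draws. By the minimax theorem, some random training sequence misclassifies each of them with probability at most $1/3$. A vote of $J$ independent copies misclassifies each with probability at most $e^{-J/18}\le1/(2\nu)$. A union bound proves the claim.

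A member of $\mathcal C_1$ is determined by $k_1=O(D\log n)$ indices, and a member of $\mathcal C_2$ by $k_2=O(d\log^2n)$ indices. We may assume $k_1,k_2\le\nu/2$, since otherwise the asserted bound is trivial.

Choose $g^*\in\mathcal C_1$ with the compression property. A union bound over index sequences shows that $P(Y=h(X)\in S,\ g^*(X)\ne Y)$ exceeds $u$ with probability at most $\nu^{k_1}e^{-u\nu/2}$. Hence
$$
\mathbb E\,P(Y=h(X)\in S,\ g^*(X)\ne Y)\le Ck_1\log\nu/\nu.\tag{4}
$$

Now condition on Steps 1 and 2. Let $a_j(g)$ indicate that the weight of $g$ doubles in round $j$, and let $\bar a_j$ be its mean under the normalized weights of that round. Comparing the weight of $g^*$ with the total weight gives
$$
(\log2)\sum_ja_j(g^*)\le\log|\mathcal C_1|+\sum_j\bar a_j .
$$
The $j$th pair is independent of $g_1,\dots,g_j$. Thus $\mathbb E\bar a_j$ is the probability that $g_j$ is the first drawn rule that is correct on a fresh pair, and $\sum_j\mathbb E\bar a_j\le1$. Likewise, $\mathbb Ea_j(g^*)$ is at least the probability that $g^*$ is correct on a fresh pair and none of $g_1,\dots,g_\nu$ is. That probability is therefore at most $Ck_1\log\nu/\nu$. Together with (3) and (4), this gives
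$$
\mathbb E\,P(Y=h(X)\notin M(X))\le C\{D\log^2n/n+2^p/N\}.\tag{5}
$$

By the compression property, the empirical error of $\widehat h$ on the fourth group is at most the fraction of its pairs violating $Y=h(X)\in M(X)$. This fraction has expectation at most $\mathrm{Err}(h)$ plus the bound in (5).

Finally, apply Hoeffding's inequality to each member of $\mathcal C_2$, on the pairs not used to define it. The expected maximum of true minus empirical error is at most $k_2/\nu+C\sqrt{k_2\log\nu/\nu}$. This proves the upper bound.

**Lower bound.** Put $s=d-1$, and take a cube $\prod_{i=0}^s\{a_i,b_i\}\subseteq F_S(x_0,\dots,x_s)$. For $\theta\in\{-1,1\}^s$, choose $h_\theta\in\mathcal H_S$ with $h_\theta(x_0)=a_0$, and with $h_\theta(x_i)$ equal to $a_i$ or $b_i$ according as $\theta_i=1$ or $-1$.

Let $\gamma=\frac12\min(1,\sqrt{s/n})$. The distribution $P_\theta$ puts mass $1/2$ on $(x_0,a_0)$ and, for each $i\ge1$, adds mass

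- $(1+\gamma\theta_i)/(8s)$ to each of $(x_i,a_i)$ and $(x_0,b_i)$;
- $(1-\gamma\theta_i)/(8s)$ to each of $(x_i,b_i)$ and $(x_0,a_i)$.

The label distribution does not depend on $\theta$, and it is supported in $S\subseteq V(h_\theta)$. The rule $h_\theta$ is a Bayes rule, and disagreeing with it at $x_i$ costs at least $\gamma/(4s)$.

If $\theta$ and $\theta'$ differ in one coordinate, the Kullback–Leibler divergence between $P_\theta$ and $P_{\theta'}$ is at most $2\gamma^2/s$. By Pinsker's inequality, the two laws of the sample are within total variation $1/2$. For uniform $\theta$, every learner therefore disagrees with $h_\theta$ at each $x_i$ with probability at least $1/4$. Hence $\Delta(n,m)\ge\gamma/16$.

For the other term, take a pseudo-cube of $\mathcal H$ of dimension $k\ge2$, a uniform member of it, and $X$ uniform on its $k$ points. After $\lfloor k/2\rfloor$ pairs, the test point is unseen with probability at least $1/2$. Given all other coordinates, its label is uniform on at least two values. Thus $R(\lfloor k/2\rfloor,0)\ge1/4$, and Lemma 3 yields
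$$
R(n,m)\ge R(N,0)\ge c\min(1,D_0/N)\qquad\text{if }D_0\ge2.\tag{6}
$$
Since $\Delta\ge R$, the proof is complete. ∎

### A.3 Proof of Theorem 2

**Part (a).** Define
$$
\rho_0(n,N)=\max_{n'\le N'\le L}\ \min\{1,n'/n,N'/N\}\,R(n',N'-n').
$$
This function satisfies (1), and $R\le\rho_0\le8R$ by Lemma 3. Put $\kappa=\min\{L,\max(1,D_0)\}$ and
$$
\rho=\min\big\{1,\max\{1/n,\ \kappa/N,\ \min(\kappa/n,\rho_0)\}\big\}.
$$
Maxima and minima preserve (1), so $\rho$ is admissible. Lemma 2 with the menu $\mathcal Y$ gives $R\le\min(1,\kappa/n)$, and hence $R\le\rho$. Inequality (6) gives $\rho\le C(R+1/n)$.

**Conventions for the constructions.** We combine classes by giving them disjoint domains and disjoint label sets. Each component has one extra label, which all its members assign to every point outside its domain. A single label identifies the component, and the outside points then cause no errors. It therefore suffices to bound the risk of each component.

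For lower bounds we use the following fact. Suppose that two noise-free distributions label a point differently, and that their data laws are within total variation $1/2$. Then a learner's two error probabilities at that point sum to at least $1/2$.

**A graph.** Let $0<\varepsilon\le1$ and $\varepsilon T\ge16\log(8T)$. There is a graph $G$ on $[T]$ whose degrees lie in $[\varepsilon T/4,2\varepsilon T]$ and in which any $s$ vertices span at most $3\varepsilon s^2+3s\log_2T$ edges.

To see this, include each edge independently with probability $\varepsilon$. By Chernoff bounds, the first property fails with probability at most $2Te^{-\varepsilon T/16}\le1/4$. The second fails with probability at most $\sum_{s\ge1}T^sT^{-3s}\le1/3$.

By repeatedly removing a vertex of least degree, fix for each $W\subseteq[T]$ an orientation of $G[W]$ with all outdegrees at most
$$
6(\varepsilon|W|+\log_2T).\tag{7}
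$$

**A component.** There are $k$ blocks, and classifiers are indexed by $\theta\in[T]^k$. The points of a block are the vertices and edges of a copy of $G$. Its labels are the *ordinary* labels $b\in[T]$ and the *signatures* $b^*$; different blocks have different labels. In block $i$, with $v=\theta_i$, set
$$
h_\theta(\{v,b\})=b,\qquad h_\theta(b)=b\quad(b\ne v),
$$
and give every other point of the block the label $v^*$.

**Two upper bounds.** A pair whose point is an edge, or whose label is a signature, determines $v$. Use $v$ when it is determined, and otherwise predict $b$ at vertex $b$. A held-out example is misclassified only if it is the sole determining example in its block. The risk is therefore at most $k/(n+1)$.

The second rule, which we call the *label rule*, uses only the $N$ observed labels. If the block's signature has been seen, $v$ is known. Otherwise let $U$ be the set of its observed ordinary labels. Predict $b$ at vertex $b$. At an edge $e$ with exactly one endpoint in $U$, predict that endpoint. At any other edge $e$, predict its tail in the orientation of $G[U\cup e]$.

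Consider $N+1$ examples, and let $W$ consist of $v$ and all their ordinary labels in the block. At most one example with a signature is misclassified when held out. An edge $e=\{v,b\}$ is misclassified only if its label $b$ occurs once and $e$ is oriented away from $v$ in $G[U\cup e]=G[W]$. Summing (7) over the blocks, exchangeability bounds the risk by
$$
C\big\{\varepsilon\min(1,kT/N)+k\log T/N\big\}.\tag{8}
$$

**A lower bound.** Choose $\theta$ uniformly. To draw an example, choose a block $i$ and a label $b\ne\theta_i$ uniformly. Take the point $\{\theta_i,b\}$ if this is an edge, and the vertex $b$ otherwise. Each example has mass $\omega=1/\{k(T-1)\}$.

Fix an edge $\{a,b\}$ in block $i$, and compare $\theta_i=a$ with $\theta_i=b$, the other coordinates being equal. The pair distributions are within total variation $\omega(\deg a+\deg b)\le8\varepsilon/k$. The label distributions are within $\omega\le2/(kT)$. If $k\ge32\varepsilon n$ and $kT\ge8N$, the data laws are within $1/2$. The two classifiers disagree on the edge. Since $G$ has at least $\varepsilon T^2/8$ edges, the average risk is at least
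$$
k\cdot\frac{\varepsilon T^2}{8}\cdot\frac{\omega}{2T}\ge\frac{\varepsilon}{16}.\tag{9}
$$

**Part (b).** For every $n_0\le N_0\le L$, take a component with
$$
\varepsilon=\rho(n_0,N_0),\qquad k=\lceil32\varepsilon n_0\rceil,\qquad T=\Big\lceil\frac{C_1N_0\log L}{\varepsilon n_0}\Big\rceil .
$$
By (1) and (2), $1\le\varepsilon n_0\le\kappa$. For a large constant $C_1$, the graph exists, $8N_0\le kT\le CN_0\log L$, and $\log T\le C\log L$. Inequality (9) gives the required lower bound at $(n_0,N_0)$.

At any $(n,N)$, the bounds $1$, $k/(n+1)$ and (8) show that this component has risk at most
$$
C\log L\,\big[\varepsilon\min\{1,n_0/n,N_0/N\}+\min(1,\kappa/N)\big].
$$
By (1) and (2), each term in the brackets is at most $\rho(n,N)$. The union has at most $CL^3\log L$ labels, so they fit in $\{-1,1\}^p$ with $p=\lceil C\log L\rceil$. ∎

### A.4 Proof of Theorem 3(a) and (c)

**Part (a).** Let $r_0(n)=\sup_{n'}\min(1,n'/n)R(n',\infty)$. It is nonincreasing, $nr_0(n)$ is nondecreasing, and Lemma 3 gives $R(n,\infty)\le r_0(n)\le8R(n,\infty)$. Take $r=r_0/r_0(1)$. If $r_0(1)=0$, any admissible $r$ will do.

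**Part (c).** Enlarge the component of Section A.3 by new points $(i,\vartheta)\in[k]\times[T]^k$. Let $h_\theta(i,\theta)$ be the ordinary label $\theta_i$ of block $i$. For $\vartheta\ne\theta$, let $h_\theta(i,\vartheta)$ be the signature $\theta_j^*$ of the first block $j$ with $\vartheta_j\ne\theta_j$. For each $n_0\le L$, take such a component with
$$
\varepsilon=r(n_0),\qquad k=\lceil32\varepsilon n_0\rceil,\qquad T=\lceil C_1L\log L\rceil.
$$
There are again at most $CL^3\log L$ labels in all.

For the lower bound, make $Q$ uniform on the $kT$ ordinary labels. Use the same points as before, and supply the label $\theta_i$ by the point $(i,\theta)$. The two pair distributions compared in Section A.3 are now within $4\varepsilon/k+1/T\le1/(2n_0)$, and $Q$ is common to them. The calculation (9), with $\omega=1/(kT)$, gives risk at least $\varepsilon/16$ at $n_0$.

For the upper bound, call a block *known* if its signature has positive mass under $Q$. Its coordinate of $\theta$ can then be read from $Q$. At $(i,\vartheta)$, predict the signature of the first known block $j$ with $\vartheta_j\ne\theta_j$. If there is none, predict the ordinary label $\vartheta_i$ of block $i$. This is correct on the support of $P$. Errors can thus be confined to edges containing $\theta_i$ in unknown blocks $i$. One pair at such an edge determines $\theta_i$, so the bound $k/(n+1)$ still holds.

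For a second bound, let $\sigma_i$ be the $Q$-mass of block $i$, let $w_i$ be the mass of its ordinary label $\theta_i$, and put $w=\sum_iw_i$. A pair at a new point with an ordinary label reveals all of $\theta$. No such pair is observed with probability $(1-w)^n$.

In that case, simulate $t-1$ labels from $Q$ conditioned on each unknown block, and apply the label rule. Given that the test label lies in block $i$, it is exchangeable with that block's simulated labels. With probability at least $1-tw_i/\sigma_i$, none of these $t$ labels equals $\theta_i$, and the count based on (7) applies. The risk is therefore at most
$$
(1-w)^n\Big\{12\varepsilon+\frac{6\log_2T}{t}+tw\Big\}\le12\varepsilon+\frac{6\log_2T}{t}+\frac{t}{n+1}.
$$
Choose $t=\lceil\sqrt{n\log_2T}\rceil$. The smaller of the two bounds is at most $33\varepsilon\min(1,n_0/n)+C\sqrt{p/n}$. Admissibility gives $\varepsilon\min(1,n_0/n)\le r(n)$, which completes the proof. ∎

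### A.5 Proof of Theorem 3(b)

We need a class whose difficult examples carry mass $\varepsilon$ under one label distribution, and cannot carry much more under any other. The main tool is the next lemma. It is essential that $\ell$ does not depend on $\Omega$.

**Lemma 4** *(Scattering) Let $1/\varepsilon\ge2$ be an integer. There is $\ell=\ell(\varepsilon)\ge1$ such that, for every finite set $\Omega$, there exist an integer $B$, a set $U$ of size $\varepsilon B$, and injections $\pi_v:U\to[B]$, $v\in\Omega$, with the following properties.*

*(i) $\pi_v(u)\ne\pi_{v'}(u)$ whenever $v\ne v'$.*

*(ii) For every finite measure $\sigma$ on $[B]$, there are a set $\Lambda\subseteq\Omega$ of size at most $\ell$ and a random map $g:U\to\Omega$ such that, for all $v\notin\Lambda$,*
$$
\sum_{u\in U}\sigma(\pi_v(u))\,\mathbb P(g(u)\ne v)\le7\varepsilon\,\sigma([B]).
$$

**Proof.** Take $U\subseteq[B]$, and let the $\pi_v$ be independent uniform permutations of $[B]$. Call $E\subseteq\Omega\times[B]$ a *staircase* if its sections $\{v:(v,y)\in E\}$, $y\in[B]$, are totally ordered by inclusion. Let $s(E)$ be the number of nonempty sections, and put
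$$
\chi(E)=\sum_{u\in U}\big(|\{v:(v,\pi_v(u))\in E\}|-1\big)_+ .
$$
Choose $A\ge12$, depending only on $\varepsilon$, such that $2^{6\varepsilon a+A}\ge36a^9$ for all $a\ge1$. We claim that, with probability tending to one as $B\to\infty$,
$$
\chi(E)\le6\varepsilon|E|+A\,s(E)\qquad\text{for every staircase }E.\tag{10}
$$

Fix a nonempty staircase, and write $s=s(E)$, $a=|E|/s$ and $z=B/s$. Expose the preimages $\pi_v^{-1}(y)$, $(v,y)\in E$, one at a time. Then $\chi(E)$ counts those that lie in $U$ and have already appeared.

Any $t$ specified preimages all lie in $U$ with probability at most $\varepsilon^t$. They all repeat earlier preimages with probability at most $(2|E|/B)^t$. This second bound is trivial if $|E|>B/2$, and otherwise follows by successive conditioning. For $t=\lceil s(6\varepsilon a+A)\rceil$, we obtain
$$
\mathbb P(\chi(E)\ge t)\le\Big\{\frac{3as}{t}\min\Big(\varepsilon,\frac{2a}{z}\Big)\Big\}^t .
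$$
If $z\le a^4$, the right side is at most $2^{-t}\le(36a^9)^{-s}$. If $z>a^4$, it is at most $\{6a^2/(Az)\}^t\le(2\sqrt z)^{-12s}$. In both cases it is at most $(36az^2)^{-s}$.

A staircase is specified by an ordering of $\Omega$, the positions of its nonempty sections, and their sizes. For given $s$ and $|E|$, there are thus at most
$$
|\Omega|!\binom Bs\binom{as}s\le|\Omega|!\,(9az)^s
$$
staircases. Also, $|E|$ takes at most $s|\Omega|$ values. Hence (10) fails with probability at most
$$
|\Omega|!\,|\Omega|\sum_{s=1}^Bs\Big(\frac{s}{4B}\Big)^s\le\frac{|\Omega|!\,|\Omega|}{B}\sum_{s\ge1}s^24^{-s},
$$
which proves the claim.

Exposing the values $\pi_v(u)$, $u\in U$, one at a time shows that (i) has probability at least $(1-2|\Omega|/B)^{|\Omega|B/2}\ge e^{-2|\Omega|^2}$ for $B\ge4|\Omega|$. For large $B$ we can therefore fix permutations satisfying both (i) and (10).

To prove (ii), normalize $\sigma$ to have mass one, and let $L_v(g)=\sum_u\sigma(\pi_v(u))\,\mathbb I(g(u)\ne v)$. For $\mu\in[0,1]^\Omega$ and $\tau>0$, the set $E_\tau=\{(v,y):\mu_v\sigma(y)>\tau\}$ is a staircase. Moreover,
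$$
\int_0^\infty|E_\tau|\,d\tau=\sum_v\mu_v,\qquad\int_0^\infty s(E_\tau)\,d\tau=\max_v\mu_v\le1,
$$
and
$$
\int_0^\infty\chi(E_\tau)\,d\tau=\sum_u\Big\{\sum_v\mu_v\sigma(\pi_v(u))-\max_v\mu_v\sigma(\pi_v(u))\Big\}=\min_g\sum_v\mu_vL_v(g).
$$
Integrating (10) gives $\min_g\sum_v\mu_v\{L_v(g)-6\varepsilon\}\le A$ for every $\mu$. By the minimax theorem, some random $g$ satisfies $\sum_v(\mathbb EL_v(g)-6\varepsilon)_+\le A$. Take $\Lambda=\{v:\mathbb EL_v(g)>7\varepsilon\}$ and $\ell=\lceil A/\varepsilon\rceil$. ∎

**Groups without short cycles.** Let $\Gamma$ be a group generated by involutions $s_1,\dots,s_k$. For $\alpha\subseteq[k]$, let $\Gamma_\alpha$ be the subgroup generated by $\{s_i:i\in\alpha\}$. A *coset cycle* is a cyclic sequence $(\gamma_j,\alpha_j)$ of length at least two such that, for every $j$,
$$
\gamma_{j+1}\in\gamma_j\Gamma_{\alpha_j},\qquad
\gamma_j\Gamma_{\alpha_{j-1}\cap\alpha_j}\cap\gamma_{j+1}\Gamma_{\alpha_j\cap\alpha_{j+1}}=\emptyset .
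$$
Otto [16] proved that, for every $k$ and every length bound, there is a finite such group with no coset cycle within that bound. The idea of obtaining hard learning problems from cosets is due to [2], which uses the groups of [13].

Fix $k\ge2$ and $\varepsilon$, and take $\Gamma$ with no coset cycle of length at most $2\ell(\varepsilon)+2$. Let $\Omega_i$ be the set of left cosets of $\Gamma_{[k]\setminus\{i\}}$, and let $v_i(\gamma)\in\Omega_i$ be the coset containing $\gamma$. We need two properties.

First, $v_j(\gamma s_i)=v_j(\gamma)$ for $j\ne i$, whereas $v_i(\gamma s_i)\ne v_i(\gamma)$. Indeed, if $s_i\in\Gamma_{[k]\setminus\{i\}}$, then $(1,\{i\}),(s_i,[k]\setminus\{i\})$ would be a coset cycle of length two.

Second, for $i\ne j$, the intersection graph between $\Omega_i$ and $\Omega_j$ has no cycle of length at most $2\ell+2$. Given such a cycle of cosets $(C_l)$, choose $\gamma_l\in C_{l-1}\cap C_l$ and write $C_l=\gamma_l\Gamma_{\alpha_l}$, where $\alpha_l$ alternates between $[k]\setminus\{i\}$ and $[k]\setminus\{j\}$. The two sets in the definition of a coset cycle lie in $C_{l-1}$ and $C_{l+1}$. These are distinct cosets of one subgroup, hence disjoint, so we would obtain a short coset cycle.

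**A component.** Apply Lemma 4 to the disjoint union $\Omega$ of the $\Omega_i$. The labels are $(i,y)\in[k]\times[B]$. The domain consists of *difficult* points $(i,u)\in[k]\times U$ and *easy* points $x_{i,y}$. For $\gamma\in\Gamma$, set
$$
h_\gamma(i,u)=(i,\pi_{v_i(\gamma)}(u)),\qquad h_\gamma(x_{i,y})=(i,y).
$$
By Lemma 4(i), one pair at a difficult point of block $i$ determines $v_i(\gamma)$. As before, the risk is at most $k/(n+1)$.

Given any $Q$, apply Lemma 4(ii) to each measure $Q(i,\cdot)$, obtaining $\Lambda_i$ and $g_i$. Use the menu
$$
M(i,u)=\{(i,\pi_v(u)):v\in\Lambda_i\cup\{g_i(u)\}\},
$$
and the correct singleton at every other point. The mass of a point is at most the $Q$-mass of its label. Hence $\mathbb E\,P(Y\notin M(X))\le7\varepsilon$.

This menu has rank at most one. Projections of pseudo-cubes are pseudo-cubes, so it suffices to consider two difficult points. If they lie in the same block, each label determines the other, and there is no pseudo-cube. If they lie in different blocks, a pseudo-cube would give a subgraph of the intersection graph with minimum degree at least two and at most $2\ell+2$ vertices. Such a subgraph contains a forbidden cycle. By Lemma 2, the component has risk at most
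$$
\min\Big\{\frac{k}{n+1},\ 7\varepsilon+\frac1{n+1}\Big\}.\tag{11}
$$
The absence of four-cycles also shows that $d_0=1$. This persists in a union of components, since their label sets are disjoint.

For the lower bound, let $P_\gamma$ put mass $1/(kB)$ on every difficult point, and on every $x_{i,y}$ with $y\notin\pi_{v_i(\gamma)}(U)$. Its label distribution is uniform for all $\gamma$, and the difficult points have total mass $\varepsilon$.

The distributions $P_\gamma$ and $P_{\gamma s_i}$ are within total variation $2\varepsilon/k$, and their classifiers disagree at every difficult point of block $i$. If $k\ge4\varepsilon n$ and $\gamma$ is uniform on $\Gamma$, each difficult point is therefore misclassified with probability at least $1/4$. The risk is at least $\varepsilon/4$.

**Conclusion.** For every $n_0\ge1$, take a component with $\varepsilon=1/\lceil2/r(n_0)\rceil$ and $k=\lceil2n_0r(n_0)\rceil$. Then
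$$
r(n_0)/3\le\varepsilon\le r(n_0)/2,\qquad\max(2,4\varepsilon n_0)\le k\le3n_0r(n_0).
$$
Its risk at $n_0$ is at least $r(n_0)/12$. By (11), its risk at $n\ge n_0$ is at most $3n_0r(n_0)/n\le3r(n)$. At $n\le n_0$, it is at most $3.5\,r(n_0)+1/n\le5r(n)$. The union of these components proves the theorem. ∎

**Proof of Corollary 1.** Given $\Phi$, choose an admissible $r\to0$ so slowly that, for all large $j$, $r(n)>12/j$ whenever $n\le\max_{i\le j}\Phi(i,1/j)$. This is possible because any sequence $a(n)\to0$ in $[0,1]$ with $a(1)=1$ has the admissible majorant $\sup_{n'}a(n')\min(1,n'/n)$, which tends to zero. The class in Theorem 3(b) is then learnable. Whatever its dimension, it violates the bound $\Phi$ at $\varepsilon=1/j$ for all large $j$. ∎

### A.6 Proof of Theorem 4

**Part (a).** If $h_{w,\mathcal A}\in\mathcal H_S$, then $S\subseteq\mathcal A$. Whenever its prediction lies in $S$, it is therefore also the maximizer over $S$. So every $f\in F_S(\boldsymbol x)$ is produced by a linear rule with the known feasible set $S$.

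We now use the minimum-norm argument of [6]. Append one coordinate to $\phi$ to encode the tie-breaking order. Each $f\in F_S(\boldsymbol x)$ then has a unique shortest $w_f\in\mathbb R^{q+1}$ satisfying
$$
\langle w_f,\phi(x_i,f_i)-\phi(x_i,y)\rangle\ge1\qquad\text{for all }i\text{ and }y\in S\setminus\{f_i\}.
$$
By the optimality conditions and Carathéodory's theorem for cones, $w_f$ is also the unique shortest solution of at most $q+1$ of these constraints.

Suppose that $F_S(\boldsymbol x)$ contains a pseudo-cube of dimension greater than $q+1$, and choose $f$ in it with $\|w_f\|$ largest. Some coordinate $i$ occurs in none of those constraints. For a neighbor $f'$ in coordinate $i$, the vector $w_{f'}$ satisfies the same constraints and is no longer than $w_f$. Thus $w_{f'}=w_f$ and $f'=f$, a contradiction.

**Part (b).** Take $\mathcal A=\mathcal Y$ and $w\in\{-1,1\}^p$. These classifiers have full vocabulary. The label of the $j$th unit vector depends only on $w_j$, and changes with it. Hence $d\ge p$.

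Next take $w=(1,\dots,1)$ and the points $(z,1/2)$, $z\in\{-1,1\}^{p-1}$. At such a point, the two best label vectors are $(z,1)$ and then $(z,-1)$. Let $\mathcal A$ contain all vectors $(z,-1)$ and an arbitrary subset of the vectors $(z,1)$. This produces a cube, so $d_0\ge2^{p-1}$. Theorem 1 gives the stated rate.

**Part (c).** Each classifier has full vocabulary, because it predicts $y$ at a large multiple of $y$. At the same points $(z,1/2)$, the choices $b(z,1)=0$ and $b(z,-1)\in\{0,2\}$ produce a cube of dimension $2^{p-1}$. ∎
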